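# Position Estimation to Any Order from the Currents of Unsaturated Interior Permanent Magnet Synchronous Motors with Smooth Inputs, with Matching Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Voltage injection with period $\varepsilon$ is known to give the rotor position of an interior permanent magnet synchronous motor (IPMSM), from its currents alone, with error $\mathcal O(\varepsilon)$. We determine how far this can be improved. We consider the unsaturated model with bounded trajectories, a standard current limit, and known inductances, magnet flux and initial polarity. The control voltage, load and resistance are unknown.

(i) With the usual single-axis sinusoid and known mechanical parameters, $r-1$ rounds of linear least squares on one period give the error $\mathcal O(\varepsilon^r+\delta/\varepsilon)$ under current noise $\delta\le\varepsilon^2$. This requires $r$ bounded derivatives of the control voltage and $r-1$ of the load. With a second tone on the other axis, the load need only be bounded and the mechanical parameters are not used.

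(ii) A nonconvex fit on longer windows gives a bound that is uniform in the order. Without noise, its error is $\mathcal O(\exp(-c/\varepsilon))$ for analytic inputs. It tends to zero at fixed small $\varepsilon$ for inputs that are band-limited well below the injection frequency.

(iii) No estimator improves on the rates $\varepsilon^r+\delta/\varepsilon$ and $\exp(-c/\varepsilon)$, except in the constants.

## Nomenclature

| Symbol | Meaning |
|---|---|
| $v,\ i,\ \lambda$ | Stator voltage, current and flux in the $\alpha\beta$ frame |
| $\theta,\ \omega,\ n_p$ | Electrical angle (real-valued), speed, pole pairs |
| $R_s,\ L_d,\ L_q,\ \Phi$ | Resistance, inductances, magnet flux |
| $J,\ f,\ T_L$ | Inertia, friction constant, load torque |
| $V_h,\ \omega_h,\ \varepsilon=2\pi/\omega_h$ | Injection amplitude, frequency and period |
| $p$ | The operator $d/dt$ |
| $\Vert\cdot\Vert$ | Supremum norm on the interval under consideration |
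| $\Pi_N$ | Polynomials of degree at most $N$ (componentwise for vectors) |
| $x\lesssim z$ | $x=\mathcal O(z)$, uniformly in time, $\varepsilon$ and the trajectory |

## 1 Introduction

Near standstill the back-emf of a synchronous motor says little about the rotor position. Sensorless drives therefore add a fast probing voltage and read the position from the current ripple, which depends on the angle through the saliency [1]. The procedure needs neither the control voltage nor the resistance.

Its mathematical analysis rests on averaging [2, 3], which identifies the ripple amplitude with a *virtual output* $y_v(\theta)$. Yi, Vukosavić, Ortega, Stanković and Zhang [4] obtained the accuracy $\mathcal O(\varepsilon^{1/2})$ for a conventional filtering scheme. Their main result, [4, Proposition 2], is an estimator with accuracy $\mathcal O(\varepsilon)$.

Later work follows two lines. Surroop, Combes, Martin and Rouchon carried the averaging expansion one order further [5], and showed how to demodulate smooth carrier amplitudes to any order [6, 7]. However, the ripple amplitude itself differs from $y_v$ at order $\varepsilon^2$, and it need not be smooth under a rough load. The second line consists of flux observers [8, 9]. These converge exponentially under persistent excitation, but they use the full voltage and the resistance. For non-salient motors with known voltage, unknown resistance is treated in [10]. We know of no result that gives the attainable accuracy when only the currents are available.

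We address that question for the unsaturated model, under the boundedness, noise and polarity assumptions of Section 2. The contributions are as follows.

- An explicit estimator of any order $r$, for sufficiently smooth voltage and load and known $L_d,L_q,\Phi,J,f$. It uses the same injection and measurements as [4]. A second tone removes the need for a smooth load and for $J,f$ (Proposition 1).
- An error bound whose constants do not depend on the order (Proposition 2). Without noise it gives exponentially small error for analytic inputs, and zero asymptotic error for slow band-limited inputs (Corollary 1).
- Matching lower bounds (Proposition 3 and Corollary 2). They also show that, for a merely bounded load, improving on $\mathcal O(\varepsilon)$ requires the polarity and is impossible with the single-axis injection.

Section 2 states the problem and Section 3 analyzes one injection period. The estimators are given in Section 4 and the lower bounds in Section 5. Section 6 concludes.

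## 2 Model and Problem Formulation

The model of [4], written with the flux, is

$$
\begin{aligned}
\lambda&=G(\theta,i):=L(\theta)i+\Phi\,\mathbf c(\theta), &\qquad \dot\lambda&=v-R_si,\\
\dot\theta&=n_p\omega, & J\dot\omega&=\tau(\theta,i)-f\omega-T_L .
\end{aligned}\tag{1}
$$

Here $\mathbf c(\theta)=\operatorname{col}(\cos\theta,\sin\theta)$, $\tau(\theta,i)=n_p\Phi(i_\beta\cos\theta-i_\alpha\sin\theta)$, and

$$
L(\theta)=L_qI+2L_1\mathbf c(\theta)\mathbf c(\theta)^\top,\qquad L_0=\tfrac12(L_d+L_q),\qquad L_1=\tfrac12(L_d-L_q)\ne0 .
$$

The matrix $L'(\theta)$ is $2L_1$ times an orthogonal matrix. The applied voltage is

$$
v=v^C+v^h,\qquad v^h=V_h\operatorname{col}(\sin\omega_ht,\ b\sin2\omega_ht),\qquad b\in\{0,1\}.\tag{2}
$$

The case $b=0$ is the injection of [4]. We define

$$
S=\operatorname{col}(S_1,S_2):=-\frac{V_h}{2\pi}\begin{bmatrix}\cos\omega_ht\\ \frac b2\cos2\omega_ht\end{bmatrix},\qquad
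U:=-\frac{V_h}{4\pi^2}\begin{bmatrix}\sin\omega_ht\\ \frac b4\sin2\omega_ht\end{bmatrix},
$$

so that $\varepsilon\dot S=v^h$ and $\varepsilon\dot U=S$.

Fix positive constants $\bar\imath$ and $\ell$, independent of $\varepsilon$. We assume the following for $t\ge0$.

- **A1** $|i|\le\bar\imath$, where $|L_d-L_q|\,\bar\imath<\Phi$. Moreover $0<R_s\le\ell$ and $|\omega|,|T_L|,|v^C|,|\dot v^C|\le\ell$.
- **A2** The measurement is $y=i+\nu$, with $\nu$ measurable and $|\nu|\le\delta\le\varepsilon^2$.
- **A3** An angle $\theta_{\rm in}$ with $|\theta(0)-\theta_{\rm in}|\le\pi/4$ is known.

**Problem Formulation.** Find a causal operator $y\mapsto\hat\theta$ with the smallest possible order of error as $\varepsilon\to0$. The operator may use $v^h$, $L_d,L_q,\Phi$, a priori bounds and, when $b=0$, also $n_p,J,f$. It may not use $v^C$, $T_L$ or $R_s$.

**R1** The bound on $\dot v^C$ also appears in [4, Proposition 1]. The current limit is the one used in [8]; it is about 37 A and 230 A for the two motors of [4]. In [4] the angle is found modulo $\pi$ and the polarity is left to a separate test. A3 records the outcome of such a test.

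**R2** Section 4 uses only that $\tau$ is smooth and $2\pi$-periodic in $\theta$. The reluctance torque may therefore be included there.

## 3 Frequency Decomposition and Analysis of One Period

### 3.1 First-Order Estimate

The virtual output is $y_v=L^{-1}(\theta)e_1$, with $e_1=\operatorname{col}(1,0)$. It satisfies

$$
\mathbf c(2\theta)=(L_0e_1-L_dL_q\,y_v)/L_1 .\tag{3}
$$

Better demodulation alone does not recover $y_v$ to high order. For $b=0$ and $\theta=v^C=T_L=0$, the steady-state coefficient of $\varepsilon S_1$ in $i_\alpha$ is $L_d^{-1}/(1+R_s^2/(\omega_hL_d)^2)$, whereas the first entry of $y_v$ is $L_d^{-1}$. We use demodulation only for initialization.

On a period $[t_0-\varepsilon,t_0]$ put $s=(t-t_0)/\varepsilon$. Fit $y$ there, by least squares, with the functions $1$, $s$, $\varepsilon S_1$ and $\varepsilon\cos2\omega_ht$. Let $\hat y_v(t_0)$ be the coefficient of $\varepsilon S_1$. Substitute it in (3) and let $\theta^\flat$ be half the argument of the result. We take the continuous branch that starts, at $t_0=\varepsilon$, nearest to $\theta_{\rm in}$.

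The next lemma is essentially the first-order result of [2–4]. We include its short proof.

**Lemma 1.** *Assume A1–A3 and let $\varepsilon$ be small. On each period there are constants $\theta_1,i_0,i_1=\mathcal O(1)$ such that, with $\theta_0=\theta(t_0)$,*

$$
\theta=\theta_0+\varepsilon s\theta_1+\mathcal O(\varepsilon^2),\qquad
y=i_0+\varepsilon\big(si_1+L^{-1}(\theta_0)S\big)+\mathcal O(\varepsilon^2).\tag{4}
$$

*Moreover, there is $K_0$ such that $|\theta^\flat(t)-\theta(t)|\le K_0\varepsilon$ for all $t\ge\varepsilon$.*

*Proof.* By A1, the signals $\dot\lambda$, $\dot\theta$ and $\ddot\theta$ are bounded. Hence $i=L^{-1}(\theta)(\lambda-\Phi\mathbf c(\theta))$ is Lipschitz, and so is $p(\lambda-\varepsilon S)=v^C-R_si$. Expand $\theta$ and $\lambda-\varepsilon S$ to first order at $t_0$ and substitute in the formula for $i$. Together with A2, this gives (4).

The functions $1,s,\cos\omega_ht,\cos2\omega_ht$ are linearly independent, uniformly in the phase $\omega_ht_0$ by compactness. Thus $\hat y_v=y_v+\mathcal O(\varepsilon)$, and (3) gives the last claim modulo $\pi$. A3 and the continuity of $\hat y_v$ fix the branch. ∎

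### 3.2 The Flux Residual

Let $\vartheta(\cdot)$ be a trial angle on a time window and $\hat R$ a trial resistance. With $\int$ denoting integration from the left end of the window, define

$$
\mathcal R(\vartheta,\hat R):=\varepsilon S-\hat R\int y-G(\vartheta,y).
$$

On a window of length $T$, (1) gives

$$
\mathcal R(\theta,R_s)=\text{const}-\int v^C+\mathcal O\big((1+T)\delta\big).\tag{5}
$$

So the true residual is nearly a polynomial when $v^C$ is smooth. With the errors $e:=\theta-\vartheta$ and $\rho:=R_s-\hat R$, the residual changes by

$$
\Delta:=\mathcal R(\vartheta,\hat R)-\mathcal R(\theta,R_s)=G(\theta,y)-G(\vartheta,y)+\rho\int y.\tag{6}
$$

On a period ending at $t_0$ we use the known quantities

$$
B:=L^{-1}(\theta^\flat(t_0)),\qquad A:=L'(\theta^\flat(t_0))B,\qquad \hat g:=\partial_\theta G(\theta^\flat(t_0),y(t_0)),
$$

and the linear map $\mathcal C(a,\rho):=a\,AS+\rho\,BU$. The matrices $A$ and $B$ are invertible. For small $\varepsilon$, A1 and A2 give

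$$
|\partial_\theta G(\cdot,y)|\ge\Phi-|L_d-L_q||y|\ge c>0.\tag{7}
$$

**Lemma 2.** *On each period in the window there are constant vectors $g_0=\hat g+\mathcal O(\varepsilon)$ and $g_1,g_2=\mathcal O(1)$, and a vector $q\in\Pi_2$, with the following property. Let $e=a+w$ with $\|a\|,\|w\|\lesssim\varepsilon$, and put*

$$
X:=\varepsilon\|a\|+\varepsilon^2|\rho|,\qquad W:=\|w\|.
$$

*Then*

$$
\Delta=a(g_0+\varepsilon sg_1)+a^2g_2+\rho q+wg_0+\mathcal C(\varepsilon a,\varepsilon^2\rho)+\mathcal O(\varepsilon X+\varepsilon W).\tag{8}
$$

*Proof.* Taylor's formula gives

$$
G(\theta,y)-G(\theta-e,y)=e\,\partial_\theta G(\theta,y)-\tfrac12e^2\partial^2_\theta G(\theta,y)+\mathcal O(|e|^3).
$$

Put $g_0=\partial_\theta G(\theta_0,i_0)$ and $g_2=-\frac12\partial_\theta^2G(\theta_0,i_0)$. By Lemma 1, for suitable $g_1$ and $q$,

$$
\begin{aligned}
\partial_\theta G(\theta,y)&=g_0+\varepsilon sg_1+\varepsilon AS+\mathcal O(\varepsilon^2),\\
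-\tfrac12\partial^2_\theta G(\theta,y)&=g_2+\mathcal O(\varepsilon),\\
\textstyle\int y&=q+\varepsilon^2BU+\mathcal O(\varepsilon^3).
\end{aligned}
$$

Substitute these in (6). The remainder is $\mathcal O(\varepsilon^2\|e\|+\varepsilon^3|\rho|)$. Every term containing $w$, other than $wg_0$, is $\mathcal O(\varepsilon W)$. ∎

Thus a wrong angle and a wrong resistance both leave a ripple in the residual. To isolate it, let $H_N$ be the identity minus the $L^2(ds)$ projection onto $\Pi_N$. This operator serves as a high-pass filter. Its gain in the supremum norm depends only on $N$.

**Lemma 3.** *Let $\Gamma=I$ if $b=0$, and let $\Gamma$ be any unit row vector if $b=1$. For all $N,N'$ there is $c>0$ such that, on every period,*

$$
\|H_{N'}\Gamma\,\mathcal C(a,\rho)\|_{L^2(ds)}\ge c\,(\|a\|+|\rho|)\qquad\text{for all }a\in\Pi_N,\ \rho\in\mathbb R .
$$

*Proof.* The functions $s^j$, $s^j\cos l\omega_ht$ and $s^j\sin l\omega_ht$, for $j\ge0$ and $l=1,2$, are linearly independent. Since $S$ consists of cosines and $U$ of sines, the left side vanishes only if $a\,\Gamma AS=0$ and $\rho\,\Gamma BU=0$.

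Neither $\Gamma AS$ nor $\Gamma BU$ vanishes identically. Indeed, $A$ and $B$ are invertible, and for $b=1$ the two entries of $S$, and those of $U$, are independent. Hence $a=0$ and $\rho=0$. The constant is uniform by compactness in the angle, the phase, $\Gamma$, and the set $\|a\|+|\rho|=1$. ∎

From now on, when $b=1$ we choose $\Gamma$ orthogonal to $\hat g$. In both cases,

$$
\|w\,\Gamma g_0\|\lesssim\varepsilon^bW .\tag{9}
$$

This is the purpose of the second tone. It lets us discard the direction in which rotor vibration enters the flux.

## 4 Proposed Estimation Method

### 4.1 An Explicit Design of Order $r$

Fix $r\ge2$ and $t_0\ge\varepsilon$, and take the window $[t_0-\varepsilon,t_0]$. Let $\mathcal Ku$ be the solution of $J\ddot z+f\dot z=n_pu$ with zero data at the left end. Start from $\vartheta\equiv\theta^\flat(t_0)$ and $\hat R=0$. There are two updates.

- **Slow step.** Find $(\hat a,\hat\rho)\in\Pi_r\times\mathbb R$ minimizing
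$$
\big\|H_{2r}\Gamma\big[\mathcal R(\vartheta,\hat R)-\mathcal C(\varepsilon\hat a,\varepsilon^2\hat\rho)\big]\big\|_{L^2(ds)} .
$$
Add $\hat a$ to $\vartheta$ and $\hat\rho$ to $\hat R$.

- **Fast step.** Replace $\vartheta$ by
$$
\begin{cases}
\vartheta-H_r\vartheta+H_r\mathcal K\tau(\vartheta,y), & b=0,\\[2pt]
\vartheta+H_r\big[\hat g^\top\mathcal R(\vartheta,\hat R)\big]/|\hat g|^2, & b=1 .
\end{cases}
$$

A round is "fast, then slow" if $b=0$, and "slow, then fast" if $b=1$. After $r-1$ rounds, the output is $\hat\theta(t_0)=\vartheta(t_0)$. The least-squares problem is linear, has $r+2$ unknowns, and has the same regressors in every round.

**Proposition 1.** *Assume A1–A3. Suppose that the derivatives of $v^C$ up to order $r$ are bounded by a constant $\ell_r>0$. If $b=0$, suppose the same for the derivatives of $T_L$ up to order $r-1$. Then there are $C_r,\varepsilon_r>0$ such that, for $\varepsilon\le\varepsilon_r$ and all $t\ge\varepsilon$,*

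$$
|\hat\theta(t)-\theta(t)|\le C_r\Big(\varepsilon^r+\frac\delta\varepsilon\Big),\qquad
|\hat R(t)-R_s|\le C_r\Big(\varepsilon^{r-1}+\frac\delta{\varepsilon^2}\Big).
$$

The first bound also holds for the virtual output estimate $L^{-1}(\hat\theta)e_1$. Informally, the slow step corrects the polynomial part of the angle, the fast step corrects the vibration, and each round gains a factor $\varepsilon$.

*Proof.* Constants in this proof may depend on $r$ and $\ell_r$. Put $\eta=\varepsilon^{r+1}+\delta$. By (5) and Taylor's formula, $H_r\mathcal R(\theta,R_s)$ and $H_{2r}\mathcal R(\theta,R_s)$ are $\mathcal O(\eta)$.

Split the error as $w=H_re$ and $a=e-w$. By Lemma 1, initially $X+W\lesssim\varepsilon^2$. While this bound holds, Lemma 2 applies. We mark updated values by $+$.

*Slow step.* The first three terms of (8) belong to $\Pi_{2r}$. Using (9),

$$
H_{2r}\Gamma\mathcal R(\vartheta,\hat R)=H_{2r}\Gamma\mathcal C(\varepsilon a,\varepsilon^2\rho)+\mathcal O(\varepsilon X+\varepsilon^bW+\eta).
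$$

By Lemma 3, the least-squares solution recovers $(\varepsilon a,\varepsilon^2\rho)$ with an error of the order of this remainder. Thus

$$
X^+\lesssim\varepsilon X+\varepsilon^bW+\eta,\qquad W^+=W.\tag{10}
$$

*Fast step, $b=0$.* The function $\Theta=\theta-\mathcal K\tau(\theta,i)$ solves $J\ddot\Theta+f\dot\Theta=-n_pT_L$ and has bounded first derivative. Hence $p^{r+1}\Theta$ is bounded and $H_r\Theta=\mathcal O(\varepsilon^{r+1})$. We have

$$
w^+=H_r\Theta+H_r\mathcal K\big[\tau(\theta,i)-\tau(\vartheta,y)\big],
$$

and $\mathcal K$ has gain $\mathcal O(\varepsilon^2)$. Therefore

$$
W^+\lesssim\varepsilon X+\varepsilon^2W+\eta,\qquad X^+=X.\tag{11}
$$

*Fast step, $b=1$.* The operator $H_r$ annihilates $ag_0$ and $\rho q$. The other terms of (8), except $wg_0$, are $\mathcal O(X+\varepsilon W)$. Also $\hat g^\top g_0/|\hat g|^2=1+\mathcal O(\varepsilon)$ by (7). The correction thus equals $w+\mathcal O(X+\varepsilon W+\eta)$, so

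$$
W^+\lesssim X+\varepsilon W+\eta,\qquad X^+=X.\tag{12}
$$

Since $\eta\lesssim\varepsilon^2$, each of the finitely many steps preserves $X+W\lesssim\varepsilon^2$. Compose (11) with (10) if $b=0$, and (10) with (12) if $b=1$. In either case, one round replaces $X+W$ by $\mathcal O(\varepsilon(X+W)+\eta)$. After $r-1$ rounds, $X+W\lesssim\eta$, which gives both bounds. ∎

### 4.2 A Design That Is Uniform in the Order

The constant $C_r$ and the threshold $\varepsilon_r$ come from a compactness argument, which does not control them as $r\to\infty$. We gain this control with a moving-horizon fit (cf. [11]) over many periods.

Let $n\ge1$, and let $M$ be an integer fixed below. For $t\ge(Mn+1)\varepsilon$ take the window $[t-Mn\varepsilon,t]$. Let $E_n(u)$ be the distance from $u$ to $\Pi_n$ in the supremum norm on this window. Define the mechanical residual

$$
\mathcal M(\vartheta):=J\vartheta+f\int\vartheta-n_p\iint\tau(\vartheta,y).
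$$

Minimize

$$
E_n\big(\mathcal R(\vartheta,\hat R)\big)+(1-b)\,E_n\big(\mathcal M(\vartheta)\big)\tag{13}
$$

over $\hat R\in[0,\ell]$ and over the $n_p\ell$-Lipschitz functions $\vartheta$ with $\|\vartheta-\theta^\flat\|\le K_0\varepsilon$. The true pair is feasible, and a minimizer exists by the Arzelà–Ascoli theorem. Set $\hat\theta_n(t)=\vartheta(t)$ for any minimizer.

**Proposition 2.** *Assume A1–A3. There are $M,C,\varepsilon_\star$, independent of $n$, such that for all $\varepsilon\le\varepsilon_\star$, $n\ge1$ and $t\ge(Mn+1)\varepsilon$,*

$$
|\hat\theta_n(t)-\theta(t)|\le(C\varepsilon)^n\Big(\|p^nv^C\|+(1-b)\|p^{n-1}T_L\|\Big)+C^n\frac\delta\varepsilon,\tag{14}
$$

*whenever the derivatives that appear are bounded on the window.*

The idea is that a polynomial of degree $n$ cannot imitate the ripple on more than $\mathcal O(n)$ periods. On the other periods Lemma 3 applies with a fixed degree. We need this fact for a whole linear space at once, because the relevant combination of polynomials changes from one period to the next.

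We use the classical inequality [12, Section 5.6] that, for an absolute constant $C_0$, every nonzero real polynomial $\psi$ of degree at most $D$ satisfies

$$
\operatorname{meas}\{x\in\mathbb R:|\psi'(x)|\ge\alpha|\psi(x)|\}\le C_0D/\alpha,\qquad\alpha>0.\tag{15}
$$

Discarding the intervals where derivatives are relatively large is a device familiar from work on uncertainty principles [13, 14].

**Lemma 4.** *For every $d\ge1$ and $\kappa>0$ there is $C(d,\kappa)$ with the following property. Let $\mathcal V$ be a space of real polynomials of dimension at most $d$ and degree at most $D$, where $D\ge1$. Then, on all but $C(d,\kappa)D$ of the intervals $[j,j+1]$, $j\in\mathbb Z$,*

$$
\|H_du\|\le\kappa\|u\|\qquad\text{for every }u\in\mathcal V.\tag{16}
$$

*Proof.* Take a basis $u_1,\dots,u_h$. Let $\mathcal W_0=1$, and let $\mathcal W_l$ be the Wronskian of $u_1,\dots,u_l$. These are nonzero polynomials of degree at most $dD$. By the Frobenius factorization [15], away from their zeros every $u\in\mathcal V$ satisfies

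$$
(\partial-\varphi_h)\cdots(\partial-\varphi_1)u=0,\qquad
\varphi_l=\frac{\mathcal W_l'}{\mathcal W_l}-\frac{\mathcal W_{l-1}'}{\mathcal W_{l-1}} .
$$

Expanding gives $u^{(h)}=\sum_{j<h}\beta_ju^{(j)}$. Each $\beta_j$ is a universal polynomial, without constant term, in the ratios $\mathcal W_l^{(m)}/\mathcal W_l$ with $1\le m\le h$.

Let $0<\alpha\le1$. For each nonzero $\psi=\mathcal W_l^{(m)}$ with $0\le m<h$, consider the set in (15). It has measure at most $C_0dD/\alpha$. It has at most $2dD+1$ components, being defined by $\psi'^2-\alpha^2\psi^2\ge0$. Together, these sets therefore meet at most $C_dD/\alpha$ unit intervals.

On any other unit interval, no $\mathcal W_l$ vanishes and $|\mathcal W_l^{(m)}/\mathcal W_l|\le\alpha^m$. Hence $|\beta_j|\le C_d\alpha$. The interpolation inequality for intermediate derivatives gives

$$
\|u^{(h)}\|\le C_d'\,\alpha\,\big(\|u\|+\|u^{(h)}\|\big).
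$$

For small $\alpha$ this implies $\|u^{(h)}\|\le2C_d'\alpha\|u\|$. By Taylor's formula, $\|H_du\|\le C_d''\|u^{(h)}\|$. Choosing $\alpha$ small in terms of $d$ and $\kappa$ proves (16). ∎

*Proof of Proposition 2.* Let $\eta$ be the value of (13) at $(\theta,R_s)$. We first show that

$$
|\hat\theta_n(t)-\theta(t)|\le C_1^n\,\eta/\varepsilon\tag{17}
$$

for a constant $C_1$. Since $\|e\|\le2K_0\varepsilon$, we may assume $\eta\le\varepsilon^2$. In Steps 1–3 the implicit constants are independent of $n$, $M$ and $\kappa$.

*Step 1: selection of periods.* The minimizer has cost at most $\eta$. So there are $P=\operatorname{col}(P_1,P_2)\in\Pi_n$ and $P_3\in\Pi_n$ such that, on the window,

$$
\Delta=P+\mathcal O(\eta),\qquad(1-b)\big(\mathcal M(\theta)-\mathcal M(\vartheta)\big)=P_3+\mathcal O(\eta).\tag{18}
$$

Use a scaled time $\sigma$ in which the window is $[0,Mn]$. Put

$$
\mathcal V_0=\operatorname{span}\Big\{1,\sigma,\sigma^2,P_1,P_2,P_3,\int P_3\Big\},
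$$

and let $\mathcal V\supset\mathcal V_0$ be spanned by the products of two elements of $\mathcal V_0$. Its dimension is at most $d=28$ and its degree is at most $4n$. Call a period $[j,j+1]$ *good* if (16) holds on it, with $\kappa\le\frac12$ to be chosen. In Steps 2 and 3 we work on one good period.

*Step 2: the error is close to $\mathcal V_0$.* We claim that some $a\in\mathcal V_0$ satisfies

$$
\|e-a\|\lesssim\varepsilon^{1-b}\big(\varepsilon\|e\|+\varepsilon^2|\rho|\big)+\eta.\tag{19}
$$

If $b=1$, Lemma 2 with the splitting $e=0+e$ gives

$$
P-\rho q=eg_0+\mathcal O(\varepsilon\|e\|+\varepsilon^2|\rho|+\eta).
$$

Take $a=g_0^\top(P-\rho q)/|g_0|^2$, which is allowed by (7).

If $b=0$, restart the integrals in the second relation of (18) at the left end of the period. This changes the relation by an affine function, so

$$
\Big(1+\frac fJ\int\Big)e=\tilde P+\mathcal O(\varepsilon^2\|e\|+\eta),\qquad\tilde P=\frac{P_3+\text{affine}}J .
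$$

Apply $1-\frac fJ\int$ to both sides. The left side becomes $e+\mathcal O(\varepsilon^2\|e\|)$, so $a=\tilde P-\frac fJ\int\tilde P$ satisfies (19).

Put $w=e-a$. By (19), $W\lesssim\varepsilon^2$, so Lemma 2 applies to this splitting. Inserting $\|e\|\le\|a\|+W$ in (19) gives, for small $\varepsilon$,

$$
W\lesssim\varepsilon^{1-b}X+\eta.\tag{20}
$$

*Step 3: the error is small on a good period.* The entries of

$$
u:=\Gamma\big[P-\rho q-a(g_0+\varepsilon sg_1)-a^2g_2\big]
$$

belong to $\mathcal V$. By (8), (9), (18) and (20),

$$
u=\Gamma\mathcal C(\varepsilon a,\varepsilon^2\rho)+\mathcal O(\varepsilon X+\eta).
$$

In particular $\|u\|\lesssim X+\eta$. Apply $H_d$, and use (16) for both $u$ and $a$. With $a_d=a-H_da\in\Pi_d$, we get

$$
\|H_d\Gamma\mathcal C(\varepsilon a_d,\varepsilon^2\rho)\|\lesssim(\kappa+\varepsilon)X+\eta .
$$

Since $\|a_d\|\ge\frac12\|a\|$, Lemma 3 bounds the left side below by $cX/2$. Now fix $\kappa$ and $\varepsilon_\star$ small enough to absorb the first term on the right. Then $X\lesssim\eta$, and by (20),

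$$
\|e\|\lesssim\eta/\varepsilon\ \text{ on the good period},\qquad|\rho|\lesssim\eta/\varepsilon^2.\tag{21}
$$

*Step 4: extension to the window.* Fix an integer $M\ge4C(28,\kappa)+2$. By Lemma 4 there are at least $n+1$ good periods. On the window $|\int y|\lesssim Mn\varepsilon$. Hence (6), (18) and (21) give $|P|\lesssim Mn\,\eta/\varepsilon$ at the left ends of these periods.

These ends are distinct integers in $[0,Mn]$. For $n+1$ such nodes, the absolute values of the Lagrange basis polynomials sum, on $[0,Mn]$, to at most

$$
\sum_{j=0}^n\frac{(Mn)^n}{j!\,(n-j)!}=\frac{(2Mn)^n}{n!}\le(6M)^n .
$$

So $\|P\|\lesssim Mn(6M)^n\eta/\varepsilon$ on the whole window. By (6), (18) and (21), the same bound holds for $G(\theta,y)-G(\vartheta,y)$. Since $|e|\lesssim\varepsilon$, (7) gives $|e|\lesssim|G(\theta,y)-G(\vartheta,y)|$. This proves (17).

*Step 5: the value of $\eta$.* By (1),

$$
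\mathcal M(\theta)=\text{affine}-n_p\iint T_L+\mathcal O\big((Mn\varepsilon)^2\delta\big).
$$

Use this, (5), Taylor's formula and $(Mn\varepsilon)^{n+1}/(n+1)!\le(3M\varepsilon)^{n+1}$ to obtain

$$
\eta\lesssim(3M\varepsilon)^{n+1}\Big(\|p^nv^C\|+(1-b)\|p^{n-1}T_L\|\Big)+(1+Mn\varepsilon)^2\delta .
$$

Substitution in (17) gives (14). ∎

**Corollary 1.** *Assume A1–A3, $\delta=0$ and $\varepsilon\le\varepsilon_\star$. Put $D_n=\|p^nv^C\|+(1-b)\|p^{n-1}T_L\|$, with norms on $[0,\infty)$.*

1. *Suppose $D_n\le\ell_0\,n!/r_0^n$ for all $n\ge1$, and $\varepsilon\le r_0/(3C)$. With $n=\lfloor r_0/(3C\varepsilon)\rfloor$, the error is at most $3\ell_0\exp(-r_0/(3C\varepsilon))$ for all $t\ge Mr_0/(3C)+\varepsilon$.*
2. *Suppose $D_n\le\ell_0\,\omega_0^n$ for all $n\ge1$, and $C\varepsilon\omega_0<1$. With $n(t)=\lfloor(t/\varepsilon-1)/M\rfloor$,*
$$
\lim_{t\to\infty}|\hat\theta_{n(t)}(t)-\theta(t)|=0
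$$
*exponentially, at fixed $\varepsilon$.*

*Proof.* In the first case, (14) is at most $\ell_0(C\varepsilon n/r_0)^n\le\ell_03^{-n}$. In the second, it is at most $\ell_0(C\varepsilon\omega_0)^{n(t)}$. ∎

By Bernstein's inequality, the second case covers all bounded inputs with spectrum in $[-\omega_0,\omega_0]$.

### 4.3 Parameter Tuning and Discussion

**D1** For small $\delta$, the choice $\varepsilon=\delta^{1/(r+1)}$ in Proposition 1 gives the error $\mathcal O(\delta^{r/(r+1)})$. A first-order bound $\varepsilon+\delta/\varepsilon$ gives only $\mathcal O(\delta^{1/2})$. Because of the factor $C^n$ in (14), the order should be kept finite when there is noise.

**D2** If a part $v^0$ of $v^C$ is known, add $\int v^0$ to $\mathcal R$. This leaves $\Delta$ unchanged, so the higher derivatives are required only of $v^C-v^0$. In particular, if $v^0=v^C$, $b=1$ and $\delta=0$, then $\hat\theta_1=\theta$ exactly, for any bounded load and unknown resistance.

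**D3** Suppose the design of Section 4.1 is run with wrong values of $\Phi,J,f$, with the value used for $\Phi$ still satisfying the inequality in A1. Its error remains $\mathcal O(\varepsilon)$. Indeed, $H_r\mathbf c(\theta)$, $H_r\theta$ and $\mathcal K\tau$ are $\mathcal O(\varepsilon^2)$, so (10)–(12) hold with $\eta=\varepsilon^2$. A wrong polarity amounts to changing the sign of $\Phi$, and gives the same bound modulo $\pi$. The order of [4] is therefore retained when this additional information is wrong.

## 5 Fundamental Limitations

If two motions produce the same measurement, every estimator is wrong on one of them by at least half their distance. This remains true for noncausal estimators that know all the motor parameters.

**Proposition 3.** *There are $c,C,\varepsilon_\star>0$ such that the following holds for $\varepsilon\le\varepsilon_\star$ and $0<\gamma\le c\varepsilon$. In each case below there are two solutions of (1), (2), with the same $R_s$, that satisfy A1 and A2 and produce the same $y$. Their angles differ, modulo $\pi$, by at least $\gamma/2$ at all times. In (a)–(c) both satisfy A3 with $\theta_{\rm in}=0$.*

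- *(a) $\delta=0$, and for all $n\ge0$ we have $\|p^nv^C\|\le C\gamma(2\omega_h)^n$ and $(1-b)\|p^nT_L\|\le C\gamma\varepsilon\,\omega_h^n$.*
- *(b) $b=0$, $\delta=0$, $v^C\equiv0$, and $\|p^{n-1}T_L\|\le C_n\gamma\varepsilon^{-n}$ for all $n\ge1$, with $C_n$ independent of $\gamma$ and $\varepsilon$.*
- *(c) $v^C$ and $T_L$ are constant, and $\delta=C\gamma\varepsilon$.*
- *(d) $\delta=0$, both solutions have the same constant $v^C$, and their polarities are opposite.*

*Proof.* In each case A1 and A2 follow from the estimates given, once $c$ and $\varepsilon_\star$ are small.

*(a)* Let $i$ be the periodic solution of $L(0)\,pi+R_si=v^h$. It is a trigonometric polynomial with frequencies $\omega_h,2\omega_h$ and coefficients $\mathcal O(\varepsilon)$. For $\chi\in\{0,\gamma\}$, take

$$
\theta\equiv\chi,\qquad v^C=(L(\chi)-L(0))\,pi,\qquad T_L=\tau(\chi,i).
$$

Both choices solve (1) with the same current, and the bound on $v^C$ is immediate. If $b=0$, then $i_\beta=0$ and $T_L=-n_p\Phi\,i_\alpha\sin\chi$, which gives the bound on $T_L$.

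*(b)* We construct mirror images with $i=\operatorname{col}(x,0)$ and $\lambda_\beta=\pm\Phi\gamma$. For small $x$ and $\gamma$, the equation

$$
(\Phi+2L_1x\cos\Theta)\sin\Theta=\Phi\gamma
$$

has a smooth solution $\Theta(x,\gamma)$ with $\Theta(x,0)=0$ and $\Theta\ge\gamma/2$. All its $x$-derivatives are $\mathcal O(\gamma)$. For both angles $\theta=\pm\Theta$ we have

$$
\lambda_\alpha=\Lambda(x):=L_qx+(\Phi+2L_1x\cos\Theta)\cos\Theta,
$$

and $\Lambda'$ is close to $L_d$. The $\beta$-axis voltage equation holds trivially. The $\alpha$-axis equation is

$$
\Lambda'(x)\dot x+R_sx=V_h\sin\omega_ht,
$$

which we solve with $x(0)=0$.

The function $z=\Lambda(x)-\Lambda(0)-\varepsilon S_1$ satisfies $\dot z=-R_sx$. When $|z|>\varepsilon\|S_1\|$, the sign of $x$ is that of $z$. Hence $|z|\le\varepsilon\|S_1\|$ at all times, and $x=\mathcal O(\varepsilon)$.

Differentiating the equation repeatedly gives $p^jx=\mathcal O(\varepsilon^{1-j})$. Thus $p^j\theta=\mathcal O(\gamma\varepsilon^{1-j})$ for $j\ge1$. The load

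$$
T_L=\tau(\theta,i)-(J\ddot\theta+f\dot\theta)/n_p\tag{22}
$$

satisfies the mechanical equation and has the stated bounds.

*(c)* We work with continuous $\varepsilon$-periodic functions and write $\langle u\rangle$ for the mean. Let $\mathcal I_0u$ be the zero-mean primitive of $u-\langle u\rangle$. Let $\mathcal K_0u$ be the zero-mean periodic solution of $J\ddot z+f\dot z=n_p(u-\langle u\rangle)$. These operators have gains $\mathcal O(\varepsilon)$ and $\mathcal O(\varepsilon^2)$.

For $\chi\in[0,\gamma]$ and $\theta=\chi+z$, consider the map

$$
(i,z)\mapsto\Big(L^{-1}(\theta)\big[\Phi\mathbf c(\chi)-\Phi\mathbf c(\theta)+\varepsilon S-R_s\mathcal I_0i\big],\ \mathcal K_0\tau(\theta,i)\Big).
$$

Use the norm $\|i\|+\|z\|/\varepsilon$. For a large fixed $C_2$, the map sends the ball of radius $C_2\varepsilon$ into itself. On that ball it has Lipschitz constant $\mathcal O(\varepsilon)$, both in $(i,z)$ and in $\chi$. It therefore has a fixed point, which is $\mathcal O(\varepsilon)$-Lipschitz in $\chi$.

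The fixed point solves (1) with the constants $v^C=R_s\langle i\rangle$ and $T_L=\langle\tau\rangle$. For $\chi=0$ and $\chi=\gamma$, the currents differ by $\mathcal O(\gamma\varepsilon)$ and the angles by $\gamma+\mathcal O(\gamma\varepsilon^2)$. Let $y$ be the first current, and treat the difference as noise in the second solution.

*(d)* Fix $i^\star=\operatorname{col}(0,\mu)$ with $\mu>0$ small compared with the bounds in A1. Consider the equations

$$
G(\theta^a,i)=G(0,i^\star)+z,\qquad G(\theta^b,i)=G(\pi+\gamma,i^\star)+z
$$

for $(\theta^a,\theta^b,i)$ near $(0,\pi,i^\star)$. At that point the Jacobian is invertible. Indeed, $L(0)=L(\pi)$, and the two vectors $\partial_\theta G=\operatorname{col}(2L_1\mu,\pm\Phi)$ are independent. So there is a smooth solution for small $(z,\gamma)$.

For $z=0$ the solution is $(0,\pi+\gamma,i^\star)$. For $\gamma=0$ it is $(0,\pi,i^\star+L^{-1}(0)z)$. Hence the $z$-derivatives of both angles are $\mathcal O(\gamma)$, and $z^\top(i-i^\star)\ge c'|z|^2$ for some $c'>0$.

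With $v^C=R_si^\star$, both flux equations reduce to

$$
\dot z=v^h-R_s(i-i^\star),
$$

which we solve with $z(0)=0$. The quantity $|z-\varepsilon S|$ decreases whenever $|z|$ exceeds a fixed multiple of $\varepsilon$. Thus $z=\mathcal O(\varepsilon)$, $\dot z=\mathcal O(1)$ and $\ddot z=\mathcal O(1/\varepsilon)$.

Both angles then have velocity $\mathcal O(\gamma)$ and acceleration $\mathcal O(\gamma/\varepsilon)$, so the loads (22) satisfy A1. Finally, $\theta^b-\theta^a=\pi+\gamma+\mathcal O(\gamma\varepsilon)$. ∎

**Corollary 2.** *For small $\varepsilon$, consider the least worst-case value of $\limsup_{t\to\infty}|\hat\theta-\theta|$ over all estimators.*

1. *Under the hypotheses of Proposition 1, it is of exact order $\varepsilon^r+\delta/\varepsilon$. If one derivative fewer is assumed for $v^C$, or for $T_L$ when $b=0$, it is at least of order $\varepsilon^{r-1}$.*
2. *The factor $(C\varepsilon)^n$ in (14) is optimal up to the value of $C$. The exponential bound in Corollary 1 is optimal up to its constants.*
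3. *If the load is only bounded and $b=0$, it is at least of order $\varepsilon$, even when $v^C$ is known and $\delta=0$. The same holds modulo $\pi$ for $b=1$ if A3 is dropped.*

*Proof.* Let $c$ denote a sufficiently small constant. For the first item, use (a) with $\gamma=c\varepsilon^r$ and (c) with $\gamma=c\delta/\varepsilon$. For the weakened hypotheses, use (a) and (b) with $\gamma=c\varepsilon^{r-1}$.

For the second item, use (a) with $\gamma=c(\varepsilon/4\pi)^n$, and then with $\gamma=c\exp(-2\omega_hr_0)$. In the latter case, note that $(2\omega_h)^n\le\exp(2\omega_hr_0)\,n!/r_0^n$.

For the third item, use (b) and (d) with $\gamma=c\varepsilon$. ∎

## 6 Conclusion

For the unsaturated IPMSM under A1–A3 with known parameters other than the resistance, the accuracy available from the currents is set by the smoothness of the unknown inputs. Without noise, it is of order $\varepsilon^r$ for finite smoothness, exponentially small for analytic inputs, and asymptotically exact for slow band-limited ones. A second tone removes the dependence on the smoothness of the load.

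The following points are not settled here.

- The constants and the thresholds on $\varepsilon$ have not been evaluated, and no simulations or experiments are reported.
- Problem (13) is nonconvex. An explicit algorithm is given only for fixed order.
- As in [4], boundedness of the trajectories is assumed. Stability of a loop closed through the estimate is not addressed, nor are magnetic saturation and inverter dead time.
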